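# Entanglement production in a single tunable cavity and a triangle rule for Bell pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic quantum dot with four single-channel contacts emits partially entangled electron pairs, and a tunnel barrier is known to raise their concurrence on average over samples. We ask what can be achieved for one given sample, when the opacity and the reflection phase of each contact are adjustable and the dot itself is fixed. For every generic sample we determine all attainable pairs of transmission eigenvalues. The answer depends only on the ratios of three numbers $D_0,D_1,D_2$, the moduli of the transmission determinants for the three ways of grouping the contacts into two leads. If $D_0$ refers to the grouping in use, exact Bell pairs can be produced if and only if $|D_1-D_2|\le D_0$. In the circular orthogonal ensemble almost every dot qualifies, and exactly $2/3$ of them can also reach the maximal Bell-pair yield. In the circular unitary ensemble the qualifying fraction is $1/3+16\pi^2/315\simeq0.8346$, and we obtain the full distribution of the optimal concurrence.

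---

Elastic scattering in a biased conductor entangles the electrons that leave it in opposite directions, with no need for interactions [1,2]. A simple device of this kind is the orbital entangler of Beenakker, Kindermann, Marcus and Yacoby [3], a chaotic quantum dot with two single-channel contacts on each side. The contact through which an electron exits encodes a qubit. The quality of a left-right pair is measured by its concurrence $\mathcal C$, and the probability of producing it by the squared norm $\mathcal N$.

With ideal contacts the mean concurrence is about $0.39$, whether time-reversal invariance (TRI) is preserved ($\beta=1$) or broken ($\beta=2$) [3]. Gopar and Frustaglia found the distribution of $\mathcal C$ [4]. Rodríguez-Pérez and Novaes found its joint distribution with $\mathcal N$, together with the constraint $\mathcal N(1+\mathcal C)\le1$ [5]. The best conceivable source of Bell pairs therefore has $\mathcal C=1$ and $\mathcal N=1/2$.

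Simulations by Almeida and Souza indicated that non-ideal contacts can help [6]. Using the eigenvalue density of Vidal and Kanzieper [7], Villamaina and Vivo solved the case $\beta=2$ with a barrier of opacity $\gamma$ on one lead [8]. Their mean concurrence rises to about $0.50$ as $\gamma\to1$, while $\mathcal N$ tends to zero, and a detection threshold selects an optimal opacity. Jarosz, Vidal and Kanzieper obtained the concurrence distribution for $\beta=1$ [9].

In all these works the contacts are chosen before the sample is drawn, and an exact Bell pair then has probability zero. An experimenter, however, can adjust the contacts to suit the dot at hand. When the two channels are not mixed, as in the interferometer of Ref. [10], separate gates readily give $\mathcal C=1$ [2]. A chaotic dot mixes all four channels, while each contact acts on only one. *Can a given dot be turned into a source of Bell pairs through its contacts alone?* To our knowledge this question has not been considered.

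This Letter answers it. We determine every pair $(\mathcal C,\mathcal N)$ that a generic sample can reach, and we compute the fraction of samples that reach $\mathcal C=1$. We also solve the same problem for the single barrier of Ref. [8]. Proofs are in the Supplemental Material.

The method has roots in circuit theory, where networks have long been studied through their invariants under lossless embedding and through hyperbolic geometry [11]. The invariance of the ratios used below is an elementary fact of that kind, and the case with TRI is close to the classical theory of the directional coupler [12]. What we add is the exact attainable region, without assuming reciprocity, and its random matrix statistics.

We work with spinless electrons at zero temperature and small bias. Contacts $1,2$ form the left lead and contacts $3,4$ the right lead. The scattering matrix of the device is

$$
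S=\begin{pmatrix} r&t'\\ t&r'\end{pmatrix}\in U(4).
$$

Let $S_0$ be the scattering matrix of the bare dot. In contact $j$ we place a barrier with reflection amplitude $g_j$, where $|g_j|<1$. Then [13]

$$
S=-G^\dagger+T(1-S_0G)^{-1}S_0T,\qquad G=\mathrm{diag}(g_j),\quad T=(1-G^\dagger G)^{1/2}. \tag{1}
$$

The modulus $|g_j|$ is the opacity, and the argument of $g_j$ is set by the phase accumulated between the dot and the barrier. A *tuning* is any choice of the four complex numbers $g_j$, with $S_0$ held fixed. Ref. [8] takes $g_1=g_2=i\gamma$ and $g_3=g_4=0$. The phases drop out of ensemble averages, but they matter for a single sample.

In terms of the eigenvalues $\tau_1,\tau_2$ of $tt^\dagger$, one has [3,5]

$$
\mathcal N=\tau_1+\tau_2-2\tau_1\tau_2,\qquad
\mathcal C=\frac{2\sqrt{\tau_1(1-\tau_1)\tau_2(1-\tau_2)}}{\mathcal N}.
$$

It is convenient to write $\tau_j=1/\cosh^2\chi_j$ with $\chi_j\ge0$, and to use

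$$
a=\cosh(\chi_1+\chi_2),\qquad b=\cosh(\chi_1-\chi_2).
$$

These variables range over $a\ge b\ge1$ and determine the unordered pair $\{\tau_1,\tau_2\}$. They give

$$
\mathcal C=\frac{a-b}{ab-1}\le\frac1b,\qquad \mathcal N=\frac{4(ab-1)}{(a+b)^2}. \tag{2}
$$

Bell pairs correspond to $b=1<a$. At $a=b=1$ the dot is fully transparent and no pair is produced.

Four contacts can be grouped into two pairs in three ways. Each grouping has its own transmission determinant:

$$
D_0=|\det (S_0)_{34,12}|,\qquad D_1=|\det (S_0)_{24,13}|,\qquad D_2=|\det (S_0)_{23,14}|. \tag{3}
$$

The subscripts list the rows and columns retained. Each $D_i$ is the value of $\sqrt{\tau_1\tau_2}$ for the bare dot wired in the corresponding way, and $D_0$ belongs to the wiring in use.

We call a dot *generic* if all three $D_i$ are positive and either $S_0$ is symmetric or no $D_i$ equals the sum of the other two. Almost every dot is generic in both the circular orthogonal ensemble (COE, $\beta=1$) and the circular unitary ensemble (CUE, $\beta=2$).

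Our first main result is the following. *A generic dot can be tuned to a given point $a\ge b\ge1$ if and only if*

$$
a\ \ge\ \frac{D_1+D_2}{D_0},\qquad b\ \ge\ \frac{|D_1-D_2|}{D_0}. \tag{4}
$$

Any optimization of $\mathcal C$ and $\mathcal N$ over the eight real control parameters, including one with a detection threshold, thus reduces to a problem in two variables. In particular, by Eq. (2), the supremum of the concurrence over all tunings is

$$
\mathcal C^\star=\min\left\{1,\ \frac{D_0}{|D_1-D_2|}\right\}. \tag{5}
$$

If the triangle inequality $|D_1-D_2|\le D_0$ holds, exact Bell pairs are obtained at opacities strictly below one. The common transmission $\tau_1=\tau_2$ can then take any value in $(0,1)$ up to $2D_0/(D_0+D_1+D_2)$. If the inequality fails, no tuning produces a Bell pair, and $\mathcal C^\star$ is approached only as $\mathcal N\to0$.

The ideal source, $\mathcal C=1$ and $\mathcal N=1/2$, is the point $(a,b)=(3,1)$. It satisfies Eq. (4) whenever $D_0$ is the largest of the three determinants. Hence *every generic dot can be tuned into an ideal source for at least one of its three wirings.*

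With TRI the triangle is flat: the largest $D_i$ equals the sum of the other two. Every generic symmetric $S_0$ can therefore be tuned to $\mathcal C=1$. The remaining condition for an ideal source, $D_1+D_2\le3D_0$, becomes $D_0\ge\min(D_1,D_2)$. In the COE the three determinants are exchangeable and almost surely distinct, so this has probability exactly $2/3$.

Without TRI the triangle inequality can fail. Define

$$
d_n=\frac1{[(n+1)(n+2)(n+3)]^2},\qquad \mu_j=(j+1)^2(j+2)^2\sum_{n\ge j}d_n .
$$

Our second main result is that, *for $S_0$ in the CUE and $0<c\le1$,*

$$
\mathrm{Prob}(\mathcal C^\star<c)=\frac{64}{3}\sum_{i,l\ge0}\mu_{i+l}\binom{i+l}{i}^{2}\frac{(2i+1)!\,(2l+1)!}{(2i+2l+4)!}\;c^{2i+2}. \tag{6}
$$

*The rest of the distribution is an atom at exact Bell pairs,*

$$
\boxed{\ \mathrm{Prob}(\mathcal C^\star=1)=\frac13+\frac{16\pi^2}{315}=0.8346\ldots\ } \tag{7}
$$

Equivalently, $D_0,D_1,D_2$ are the sides of a triangle with probability $8\pi^2/105$. Numerical summation of Eq. (6) gives a mean optimal concurrence of about $0.95$.

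These formulas come from the joint density of $\xi=D_2^2/D_0^2$ and $\eta=D_1^2/D_0^2$. The function $I(x)=\frac83\sum_j\mu_jx^j$ extends analytically to $\mathbb C\setminus[1,\infty)$, and in the region $|\sqrt\xi-\sqrt\eta|<1$ the density is

$$
P(\xi,\eta)=\lim_{\epsilon\downarrow0}\ \mathrm{Re}\int_0^\pi\frac{d\theta}{\pi}\;I\!\left((1+i\epsilon)\big(\xi+\eta+2\sqrt{\xi\eta}\cos\theta\big)\right). \tag{8}
$$

The limit holds locally in $L^1$. This region contains all generic samples for which $D_0$ is largest, so Eq. (8) and exchangeability determine the whole law of $(D_0:D_1:D_2)$. The table collects the consequences for three targets.

| Target | Condition on a generic dot | COE fraction | CUE fraction |
|---|---|---|---|
| $\mathcal C=1$ | $\lvert D_1-D_2\rvert\le D_0$ | $1$ | $\frac13+\frac{16\pi^2}{315}$ |
| $\mathcal C=1$, $\mathcal N=\frac12$ | the above and $D_1+D_2\le3D_0$ | $\frac23$ | an integral of Eq. (8), not evaluated here |
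| $\tau_1=\tau_2=1$ | $D_1+D_2\le D_0$ | $\frac13$ | $\frac13-\frac{8\pi^2}{315}$ |

We finally return to the geometry of Ref. [8], in which the right lead stays ideal. Let $r_0$ be the left reflection block of $S_0$, with eigenvalues $\rho_1,\rho_2$, and assume only that $D_0>0$. Our third main result has two parts. *If $g_1$ and $g_2$ are adjusted independently, the supremum of the concurrence is*

$$
\mathcal C^\star_{\rm left}=\left[1+\frac{\big(|(r_0)_{12}|-|(r_0)_{21}|\big)^2}{D_0^2}\right]^{-1/2}. \tag{9}
$$

*If only a common amplitude $g_1=g_2$ is adjusted, it is*

$$
\mathcal C^\star_{\rm unif}=\frac{D_0}{\sqrt{(1-|\rho_1|^2)(1-|\rho_2|^2)}}, \tag{10}
$$

*and in the CUE $(\mathcal C^\star_{\rm unif})^2$ is uniformly distributed on $[0,1]$.*

Eq. (9) shows directly that the obstacle to a Bell state is non-reciprocity. The value (10) is approached in the opaque limit, with a phase that depends on the sample. Its CUE average is $2/3$, compared with about $0.50$ when the phase is fixed in advance [8].

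In summary, three transmission determinants decide what contact tuning can achieve in a generic four-contact dot. Breaking TRI changes the mean concurrence of the untuned entangler by less than one percent [3]. For the tuned entangler it creates an obstruction that rules out Bell pairs in about one CUE sample in six.

Two extensions remain open. One is the sample-specific optimum when the opacities are adjustable but the phases are not. The other is the analogue of Eq. (4) for more than four contacts, where the six-dimensional geometry used below is no longer available.

---

# Supplemental Material

Section I translates tuning into the geometry of a real space of signature $(4,2)$. Section II proves Eq. (4). Section III treats a single tunable lead and proves Eqs. (9) and (10). Section IV derives the CUE statistics, Eqs. (6)–(8).

## I. Transfer matrix and a space of signature (4,2)

Let $x_j$ and $y_j$ be the amplitudes entering and leaving the dot in channel $j$, so that $y=S_0x$. The amplitudes $x',y'$ outside the barriers satisfy $x=Tx'+Gy$ and $y'=-G^\dagger x'+Ty$. This gives Eq. (1), and can be rewritten as

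$$
\begin{pmatrix}x_j'\\y_j'\end{pmatrix}=h(g_j)\begin{pmatrix}x_j\\y_j\end{pmatrix},\qquad
h(g)=\frac1{\sqrt{1-|g|^2}}\begin{pmatrix}1&-g\\-\bar g&1\end{pmatrix}. \tag{S1}
$$

Every element of $SU(1,1)$ is some $h(g)$ followed by a diagonal phase matrix. Such phases change neither the $\tau_j$ nor the moduli of the minors of $S$. We may therefore treat the tunings as the group $SU(1,1)^4$.

When $D_0>0$, the transfer matrix is defined by

$$
(y_3,y_4,x_3,x_4)^{\mathsf T}=M\,(x_1,x_2,y_1,y_2)^{\mathsf T}.
$$

Flux conservation gives $M\in U(2,2)$, and we multiply $M$ by a phase so that $\det M=1$. Call the standard basis vectors $e_1,e_2,f_1,f_2$. A tuning replaces $M$ by $h_RMh_L^{-1}$, where $h_L,h_R\in SU(1,1)\times SU(1,1)$ act separately on $\mathrm{span}(e_1,f_1)$ and $\mathrm{span}(e_2,f_2)$.

We use the standard double covering $SU(2,2)\to SO_0(4,2)$. For $w\in\mathbb C^3$, let

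$$
\omega=w_0\,e_1\wedge e_2-\bar w_0\,f_1\wedge f_2+w_1\,e_1\wedge f_1-\bar w_1\,e_2\wedge f_2+w_2\,e_1\wedge f_2+\bar w_2\,e_2\wedge f_1 .
$$

Put $\Omega=e_1\wedge e_2\wedge f_1\wedge f_2$, and let $\langle\cdot,\cdot\rangle$ be the Hermitian form on bivectors induced by the flux, antilinear in its first argument. The bivectors above are exactly those with $\omega\wedge\omega'=-\langle\omega,\omega'\rangle\Omega$ for all $\omega'$. They therefore form a real six-dimensional space preserved by $L=\wedge^2M$. Since $\omega\wedge\omega=2(\omega,\omega)\Omega$, where

$$
(\omega,\omega)=-|w_0|^2+|w_1|^2+|w_2|^2,
$$

the map $L$ is an isometry of signature $(4,2)$.

Let $\Pi$ be the $w_0$ plane, which is negative definite, and $F$ the $w_1$ plane, which is positive definite. A *block* of $L$ means its restriction to one definite subspace followed by orthogonal projection onto another. We need three facts.

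**(a) Subgroups.** The contacts of one lead fix $e_1\wedge f_1$ and $e_2\wedge f_2$, so they fix $F$ pointwise. They act on $F^\perp$ as the whole of $SO_0(2,2)$, because both groups are connected and six-dimensional and the kernel is finite. In particular, they carry $\Pi$ to any negative definite plane in $F^\perp$. In the same way, the block-diagonal subgroup $SU(2)\times SU(2)$ fixes $\Pi$ pointwise and acts on $\Pi^\perp$ as the whole of $SO(4)$.

**(b) Transmission eigenvalues.** By the polar decomposition [14], $M$ equals the map

$$
e_j\mapsto e_j\cosh\chi_j+f_j\sinh\chi_j,\qquad f_j\mapsto e_j\sinh\chi_j+f_j\cosh\chi_j
$$

up to block-diagonal unitary factors of determinant one, which preserve $\Pi$ and $\Pi^\perp$. On bivectors this map fixes $w_1$. It boosts $(\mathrm{Re}\,w_0,\mathrm{Re}\,w_2)$ with rapidity $\chi_2-\chi_1$, and $(\mathrm{Im}\,w_0,\mathrm{Im}\,w_2)$ with rapidity $\chi_1+\chi_2$. Hence the block $\Pi\to\Pi$ has singular values $a,b$, and the block $\Pi^\perp\to\Pi^\perp$ has singular values $a,b,1,1$.

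**(c) Minors.** Let $B$ be the block $F\to F$ and $Y$ the block $F\to\Pi$. They have the form

$$
Bw_1=z_1w_1+z_2\bar w_1,\qquad Yw_1=z_3w_1+z_4\bar w_1 .
$$

Up to sign, $z_1,z_2$ are the minors of $M$ with rows $(y_3,x_3)$ and columns $(x_1,y_1)$ or $(x_2,y_2)$, respectively. The same holds for $z_3,z_4$ with rows $(y_3,y_4)$.

To evaluate these minors, regard the eight amplitudes as linear forms on the four-dimensional space of scattering states. For example,

$$
|z_1|=\left|\frac{y_3\wedge x_3\wedge x_2\wedge y_2}{x_1\wedge y_1\wedge x_2\wedge y_2}\right|=\frac{|\det (S_0)_{23,14}|}{|\det (S_0)_{12,34}|}.
$$

Complementary minors of a unitary matrix have equal modulus, so

$$
|z_1|=\frac{D_2}{D_0},\quad |z_2|=\frac{D_1}{D_0},\quad |z_3|=\frac{|(r_0)_{12}|}{D_0},\quad |z_4|=\frac{|(r_0)_{21}|}{D_0}. \tag{S2}
$$

A real-linear map $w\mapsto zw+z'\bar w$ has singular values $\big||z|\pm|z'|\big|$. Those of $B$ are therefore

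$$
s_\pm=|D_1\pm D_2|/D_0 .
$$

By (a), $B$ is unchanged by every tuning, and $Y$ is unchanged by tuning the left lead.

## II. Attainable transmission eigenvalues

### Necessity

For any tuning, $B$ is a submatrix of the block $\Pi^\perp\to\Pi^\perp$, because $F\subset\Pi^\perp$. Passing to a submatrix cannot increase the first or the second singular value. Fact (b) then gives $a\ge s_+$ and $b\ge s_-$. This part requires only $D_0>0$.

### Time-reversal invariance

If $S_0=S_0^{\mathsf T}$, then $\sum_jx_j\wedge y_j=0$ on the scattering states. This says that $M$ is symplectic. It thus has determinant one and fixes $e_1\wedge f_1+e_2\wedge f_2$.

Consequently $L$ fixes the unit vector $w_1=i$ of $F$. Since $L$ is an isometry, both $B$ and $B^{\mathsf T}$ fix this vector. One of $s_\pm$ therefore equals $1$, which is the flat triangle stated in the Letter. For a generic dot $D_1D_2>0$, so the other singular value differs from $1$.

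### Sufficiency

Let $L$ correspond to a generic bare dot. By the singular value decomposition of $B$, there are orthonormal bases $n_\pm$ of $F$ and $n'_\pm$ of $LF$ such that

$$
(n_i,n'_j)=s_i\,\delta_{ij},\qquad i,j\in\{+,-\}.
$$

The spaces $V_i=\mathrm{span}(n_i,n_i')$ are orthogonal to each other. The signature of $V_i$ is $(2,0)$ if $s_i<1$ and $(1,1)$ if $s_i>1$. For a generic dot, $s_i=1$ occurs only with TRI. In that case we take $n_i=n_i'$ to be the fixed vector found above, and the signature is $(1,0)$.

In all cases $V_+\oplus V_-$ is nondegenerate. We can distribute an orthonormal basis of its complement between the two summands to obtain an orthogonal decomposition

$$
\mathbb R^{4,2}=W_+\oplus W_-,\qquad V_i\subset W_i,\qquad W_i\ \text{of signature }(2,1).
$$

One sheet of $\{v\in W_i:(v,v)=-1\}$ is a hyperbolic plane, with $\cosh\mathrm{dist}(v,v')=-(v,v')$. Its points orthogonal to $n_i$ form a geodesic, and those orthogonal to $n_i'$ form another. These geodesics cross if $s_i<1$, coincide if $n_i=n_i'$, and have a common perpendicular of length $\operatorname{arccosh}s_i$ if $s_i>1$. As $v_i$ and $v_i'$ move along them, $-(v_i,v_i')$ therefore takes every value in $[\max(1,s_i),\infty)$.

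Given $a\ge b\ge1$ satisfying Eq. (4), choose

$$
-(v_+,v_+')=a,\qquad -(v_-,v_-')=b.
$$

The planes $\mathrm{span}(v_+,v_-)$ and $L^{-1}\mathrm{span}(v_+',v_-')$ are negative definite and lie in $F^\perp$. By (a), there are right and left tunings, acting on bivectors as $H_R$ and $H_L$, that carry these two planes respectively to $\Pi$. The block $\Pi\to\Pi$ of $H_RLH_L^{-1}$ then has singular values $a,b$. Together with (b), this proves Eq. (4).

### Genericity and exchangeability

The $D_i^2$ are real-analytic functions on the connected manifolds carrying the CUE and the COE. A polynomial relation among them thus holds either identically or on a null set.

The permutation $1\leftrightarrow2$, $3\leftrightarrow4$ gives $(D_0,D_1,D_2)=(0,1,1)$. With its relabelings, it shows that the $D_i$ are almost surely positive and distinct in both ensembles. The cycle $1\to3\to2\to4\to1$ gives $(1,0,0)$, so Heron's polynomial in the $D_i^2$ is almost surely nonzero in the CUE.

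Finally, both ensembles are invariant under relabeling the contacts, and relabelings induce all permutations of $D_0,D_1,D_2$.

## III. Tuning a single lead

In this section $g_3=g_4=0$, and $G,T$ denote the left $2\times2$ blocks. Eq. (S1) gives

$$
r\mapsto T^{-1}(r-G^\dagger)(1-Gr)^{-1}T,\qquad t\mapsto t(1-Gr)^{-1}T. \tag{S3}
$$

### Upper bound

Since $L$ is an isometry, the Gram matrix of its block $F\to\Pi^\perp$ is

$$
\Sigma=1+Y^{\mathsf T}Y .
$$

This matrix is unchanged by left tuning. By Eq. (S2), its eigenvalues are

$$
\sigma_\pm=1+\big(|(r_0)_{12}|\pm|(r_0)_{21}|\big)^2/D_0^2 .
$$

The block $F\to\Pi^\perp$ is a submatrix of the block $\Pi^\perp\to\Pi^\perp$, so $b\ge\sqrt{\sigma_-}$. By Eq. (2), $\mathcal C\le\sigma_-^{-1/2}$ for every left tuning.

### Matching

The diagonal of $r$ can always be tuned to zero. This is the classical conjugate matching of a passive two-port [15], and we include the short proof. Under Eq. (S3), $|\det t|^2$ is multiplied by

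$$
\frac{(1-|g_1|^2)(1-|g_2|^2)}{|\det(1-Gr)|^2}. \tag{S4}
$$

Since $\|r\|<1$, this factor vanishes on the boundary of the bidisc and has an interior maximum. Take the maximizing configuration as the new starting point. The first variation of (S4) is $2\,\mathrm{Re}(g_1r_{11}+g_2r_{22})$, and it must vanish. The reflection matrix there is

$$
r_*=\begin{pmatrix}0&u\\v&0\end{pmatrix}.
$$

Write $p=|u|^2$, $q=|v|^2$ and $k=\sqrt{pq}$. Evaluating the invariants $\sigma_\pm$ at $r_*$ gives

$$
\sigma_\pm=\frac{(1\pm k)^2}{(1-p)(1-q)}. \tag{S5}
$$

### Sharpness

The squared singular values of $X=rt^{-1}$ are $(1-\tau_j)/\tau_j$, so $\mathcal C=2|\det X|/\mathrm{tr}\,XX^\dagger$. Apply a common barrier $g$ to the matched configuration. Then $X$ is proportional to $(r_*-\bar g)t_*^{-1}$, where $t_*^\dagger t_*=\mathrm{diag}(1-q,1-p)$. Let $|g|\to1$, with the phase chosen so that $|\bar g^2-uv|\to1+k$. We obtain

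$$
\mathcal C\to\frac{2(1+k)}{\sqrt{(1-p)(1-q)}}\left[\frac{1+p}{1-p}+\frac{1+q}{1-q}\right]^{-1}=\frac{\sqrt{(1-p)(1-q)}}{1-k}=\sigma_-^{-1/2}. \tag{S6}
$$

This proves Eq. (9).

### A common barrier

A common barrier sends $\rho_j$ to $(\rho_j-\bar g)/(1-g\rho_j)$. It multiplies $(1-|\rho_1|^2)(1-|\rho_2|^2)$ by the same factor (S4) as $|\det t|^2$. Both sides of Eq. (10) are therefore invariant under common barriers. They are also invariant under a unitary change of basis in the left lead, which commutes with such barriers.

Choosing $\bar g$ to be the hyperbolic midpoint of $\rho_1$ and $\rho_2$ makes $r$ traceless, and a traceless matrix is unitarily similar to one with zero diagonal. It is thus enough to prove Eq. (10) for $r_0=r_*$. In that case $|\rho_1|^2=|\rho_2|^2=k$, and the right side equals $\sigma_-^{-1/2}$. This is an upper bound for $\mathcal C$, and Eq. (S6) approaches it with a common barrier.

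In the CUE, $r_0$ is uniformly distributed on the set of $2\times2$ contractions (Ref. [9], Eq. (14), with ideal leads). Following Ref. [16], bring it to the Schur form

$$
\begin{pmatrix}\rho_1&\zeta\\0&\rho_2\end{pmatrix}.
$$

The Jacobian $|\rho_1-\rho_2|^2$ does not involve $\zeta$, and

$$
D_0^2=(1-|\rho_1|^2)(1-|\rho_2|^2)-|\zeta|^2 .
$$

Given the eigenvalues, $\zeta$ is uniform in the disc on which this expression is positive. Hence $(\mathcal C^\star_{\rm unif})^2$ is uniform on $[0,1]$.

## IV. Distribution of the triangle

Throughout this section $S_0$ is drawn from the CUE.

### The matched reflection matrix

We first show that $(p,q)$ has the density

$$
\tfrac43(1-pq),\qquad 0<p,q<1. \tag{S7}
$$

Consider the map that sends $(g_1,g_2,u,v)$, each in the unit disc, to the image of $r_*$ under Eq. (S3). By matching, it is onto the strict contractions. Its Jacobian is a product of three factors.

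1. At fixed $G$, Eq. (S3) has differential $dr\mapsto T(1-rG)^{-1}\,dr\,(1-Gr)^{-1}T$. At $r_*$ its real Jacobian is $\prod_j(1-|g_j|^2)^4/|1-g_1g_2uv|^8$.

2. To first order, $h(g)^{-1}h(g+dg)$ is $h\big(dg/(1-|g|^2)\big)$ times a diagonal phase matrix. The phase moves only $u$ and $v$, so it does not affect the determinant. This step contributes $\prod_j(1-|g_j|^2)^{-2}$.

3. At $G=0$, the diagonal of $r$ varies by $(-d\bar g_1+uv\,dg_2,\ -d\bar g_2+uv\,dg_1)$. This has real Jacobian $(1-pq)^2$.

The product is

$$
\mathcal J=(1-pq)^2\,\frac{(1-|g_1|^2)^2(1-|g_2|^2)^2}{|1-g_1g_2uv|^8}.
$$

Now use

$$
(1-z)^{-4}=\sum_n\binom{n+3}3z^n,\qquad \int_{|g|<1}(1-|g|^2)^2|g|^{2n}\,d^2g=\frac{\pi}{3}\binom{n+3}3^{-1}.
$$

They give $\int\mathcal J\,d^2g_1\,d^2g_2=(\pi/3)^2(1-pq)$. A further integration over $u,v$ gives $\pi^4/12$, which is exactly the Euclidean volume of the $2\times2$ contractions [17]. By the area formula, almost every contraction has a single preimage, and Eq. (S7) follows.

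### Averaging over the right lead

The CUE is invariant under independent rotations $U,V\in SU(2)$ of the outgoing and incoming channels on the right. By (a), Haar-distributed $U,V$ leave $\Sigma$ fixed and rotate $\Pi^\perp$ by a Haar element of $SO(4)$. Hence $B$ is distributed as $K\Sigma^{1/2}$, where $K$ is the block $F\to F$ of an independent Haar rotation. Only $\xi=|z_1|^2$ and $\eta=|z_2|^2$ matter, so we may take the eigenvectors of $\Sigma$ to be uniformly oriented.

Explicitly, $Kw=U_{11}V_{11}w-U_{12}V_{12}\bar w$. The two coefficients have independent uniform phases. Their squared moduli are $\alpha\alpha'$ and $(1-\alpha)(1-\alpha')$, where $\alpha=|U_{11}|^2$ and $\alpha'=|V_{11}|^2$ are independent and uniform on $[0,1]$. The map from $(\alpha,\alpha')$ to these squared moduli is two-to-one, with Jacobian

$$
|\alpha-\alpha'|=\det(1-K^{\mathsf T}K)^{1/2}.
$$

Thus $K$ has density $2\det(1-K^{\mathsf T}K)^{-1/2}$ on $K^{\mathsf T}K<1$, relative to the Lebesgue measure of its two complex coefficients divided by $\pi^2$.

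The substitution $B=K\Sigma^{1/2}$ has Jacobian $\det\Sigma$. Therefore

$$
P(\xi,\eta)=2\left\langle\frac{\mathbf 1(Z<1)}{\det\Sigma\,\sqrt{\det(1-Z)}}\right\rangle_\Sigma,\qquad Z=\Sigma^{-1/2}B^{\mathsf T}B\,\Sigma^{-1/2}. \tag{S8}
$$

### The joint density

Let $\mathbf n$ be an independent uniform unit vector in the plane, and let $Z_1,Z_2\ge0$ be the eigenvalues of $Z$. For nonreal $z$, with principal square roots,

$$
(1-zZ_1)^{-1/2}(1-zZ_2)^{-1/2}=\left\langle\frac1{1-z\,\mathbf n^{\mathsf T}Z\mathbf n}\right\rangle_{\mathbf n}.
$$

Write $\Sigma^{-1/2}\mathbf n=\sqrt\kappa\,\mathbf m$ with $|\mathbf m|=1$. Then $0<\kappa\le1$, because $\Sigma\ge1$. By rotation invariance, $\mathbf m$ is uniform and independent of $(\kappa,\det\Sigma)$. Moreover $\mathbf n^{\mathsf T}Z\mathbf n=\kappa|B\mathbf m|^2$, and $|B\mathbf m|^2=\xi+\eta+2\sqrt{\xi\eta}\cos\theta$ with $\theta$ uniform. Hence

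$$
2\left\langle\frac{(1-zZ_1)^{-1/2}(1-zZ_2)^{-1/2}}{\det\Sigma}\right\rangle=\Big\langle I\big(z|B\mathbf m|^2\big)\Big\rangle_{\mathbf m},\qquad I(x):=\left\langle\frac{2}{(1-\kappa x)\det\Sigma}\right\rangle. \tag{S9}
$$

The function $I$ is analytic off $[1,\infty)$.

Suppose $s_-<1$. Since $\Sigma\ge1$, the smaller eigenvalue of $Z$ is below $1$. Set $z=1+i\epsilon$ and let $\epsilon\downarrow0$. The product of the inverse square roots tends to a positive number if $Z<1$, and to a purely imaginary number if the larger eigenvalue exceeds $1$. Its real part therefore tends to the factor appearing in Eq. (S8).

The product is bounded in modulus by $|\det(1-Z)|^{-1/2}$. Substituting $B=K\Sigma^{1/2}$ shows that, uniformly in $\Sigma\ge1$,

$$
\int_{\|B\|\le R}\frac{dB}{\det\Sigma\,|\det(1-Z)|^{1/2}}\le\int_{\|K\|\le R}\frac{dK}{|\det(1-K^{\mathsf T}K)|^{1/2}}<\infty .
$$

Dominated convergence now gives Eq. (8), with $I$ defined by Eq. (S9).

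It remains to identify the Taylor coefficients of $I$. By Eq. (S5), with $\vartheta$ uniform,

$$
\frac1{\det\Sigma}=\frac{(1-p)^2(1-q)^2}{(1-k^2)^2},\qquad \kappa=\frac{(1-p)(1-q)}{(1-k^2)^2}\,|1+ke^{i\vartheta}|^2 .
$$

Euler's transformation of the hypergeometric function gives

$$
\big\langle|1+ke^{i\vartheta}|^{2j}\big\rangle={}_2F_1(-j,-j;1;k^2)=(1-k^2)^{2j+1}\sum_{n\ge j}\binom nj^2k^{2(n-j)}.
$$

When we average with the density (S7), all powers of $1-k^2$ cancel, and the $p$ and $q$ integrals separate:

$$
\left\langle\frac{2\kappa^j}{\det\Sigma}\right\rangle
=\frac83\sum_{n\ge j}\left[\binom nj\int_0^1p^{n-j}(1-p)^{j+2}\,dp\right]^2
=\frac83\sum_{n\ge j}\left[\frac{(j+1)(j+2)}{(n+1)(n+2)(n+3)}\right]^2 .
$$

This is $\frac83\mu_j$, which completes the proof of Eq. (8).

### Distribution of the optimal concurrence

For $\sqrt\xi+\sqrt\eta<1$, Eq. (8) is the convergent series

$$
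P(\xi,\eta)=\frac83\sum_{i,l\ge0}\mu_{i+l}\binom{i+l}i^2\xi^i\eta^l. \tag{S10}
$$

Let $0<c\le1$. By Eq. (5), the event $\mathcal C^\star<c$ is the disjoint union of $D_1>D_2+D_0/c$ and $D_2>D_1+D_0/c$. Exchangeability gives

$$
\mathrm{Prob}(\mathcal C^\star<c)=2\,\mathrm{Prob}(D_0>D_1+D_2/c)=2\int_{\sqrt\xi/c+\sqrt\eta<1}P(\xi,\eta)\,d\xi\,d\eta .
$$

This domain lies within the range of Eq. (S10), whose terms are positive. The Dirichlet integral

$$
\int_{\sqrt\xi/c+\sqrt\eta<1}\xi^i\eta^l\,d\xi\,d\eta=4c^{2i+2}\,\frac{(2i+1)!\,(2l+1)!}{(2i+2l+4)!}
$$

then yields Eq. (6).

### The weight of the atom

Set $c=1$ in Eq. (6). The sum at fixed $i+l=j$ is found by squaring $\sum_i(2i+1)!\,x^i/i!^2=(1-4x)^{-3/2}$. The result is

$$
\mathrm{Prob}(\mathcal C^\star<1)=\frac43\sum_{j\ge0}\mu_j\lambda_j,\qquad \lambda_j=\int_0^1x^j\sqrt{1-x}\,dx .
$$

We have $\lambda_0=2/3$ and $(n+\frac52)\lambda_{n+1}=(n+1)\lambda_n$. Induction on $n$ gives

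$$
105\sum_{j=0}^n(j+1)^2(j+2)^2\lambda_j=8+(n+1)(n+2)(n+3)(30n^2+102n+68)\lambda_n .
$$

Insert the definition of $\mu_j$, exchange the two sums, and use

$$
\frac{30n^2+102n+68}{(n+1)(n+2)(n+3)}=-\frac2{n+1}+\frac{16}{n+2}+\frac{16}{n+3}.
$$

With $J_m=\sum_{n\ge0}\lambda_n/(n+m)$, we obtain

$$
105\sum_j\mu_j\lambda_j=8\sum_nd_n-2J_1+16J_2+16J_3. \tag{S11}
$$

Partial fractions give $\sum_nd_n=\pi^2/4-39/16$. Next,

$$
J_1=-\int_0^1\frac{\sqrt{1-x}\,\ln(1-x)}x\,dx=\sum_{n\ge0}\frac1{(n+3/2)^2}=\frac{\pi^2}2-4 .
$$

Dividing the recurrence for $\lambda_n$ by $n+m+1$ and summing over $n$ gives $mJ_{m+1}=(m-\frac32)J_m+1/m$. Thus $J_2=3-\pi^2/4$ and $J_3=1-\pi^2/16$. The right side of Eq. (S11) equals $105/2-4\pi^2$, and so

$$
\mathrm{Prob}(\mathcal C^\star<1)=\frac23-\frac{16\pi^2}{315}.
$$

This proves Eq. (7). The three triangle inequalities fail on disjoint events, each with half this probability. Therefore $\mathrm{Prob}(D_0>D_1+D_2)=1/3-8\pi^2/315$, and all three inequalities hold with probability $8\pi^2/105$.
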